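# Random Linear Programming with Separable Perturbations: A Phase Transition at the Square Root and the Inverse Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to a power of $\ln n$, the number of line segments needed to follow the path generated by a perturbation $\mu\sum_j\varphi(x_j)$ in a Gaussian random linear program with $n$ variables. The number of constraints is proportional to $n$, and the right-hand side and the cost are generated from all-ones vectors with small Gaussian noise. The function $\varphi$ may be any decreasing convex $C^2$ function for which $x\varphi''/|\varphi'|$ lies between two positive constants. With probability tending to one, the count is given by an explicit integral. For $\varphi(x)=-x^p/p$ with $p<1$, the number of segments needed to reach an optimal basis is polylogarithmic exactly when $-1\le p\le 1/2$. It has exponent $p-1/2$ above this interval and exponent $1/2-1/(1-p)$ below it.

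## 1 Introduction

Karmarkar's algorithm [12] prompted a search for the best nonlinear term to add to a linear program. Besides the logarithmic barrier, the candidates included the inverse barriers of den Hertog et al. [9] and the entropic perturbation of Fang and Tsao [10]. As noted in [10], such methods solve linear systems of the same form, so the number of steps decides between them. The evidence offered there was a slow growth of this number on random problems. Later work described the limit of the entropic path [7] and showed that barrier paths can require exponentially many segments [1, 3]. For random problems, Ye [20] proved an $O(\sqrt n\ln n)$ iteration bound in Todd's models [19], Anstreicher et al. [4] treated infeasible starts, and Dedieu et al. [8] bounded the average curvature of the central path. These probabilistic results concern the logarithmic barrier.

In this paper, we find how the number of steps on a Gaussian problem depends on the perturbation. For the model and the class of functions defined in Section 2, we prove upper and lower bounds that agree up to a power of $\ln n$. For $\varphi_p(x)=-x^p/p$, with $\varphi_0(x)=-\ln x$, they show that the path takes about $n^{\gamma(p)}$ segments, where

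$$\gamma(p)=\begin{cases}\frac12-\frac1{1-p},& p<-1,\\[2pt] 0,& -1\le p\le \frac12,\\[2pt] p-\frac12,& \frac12<p<1.\end{cases}$$

The fast perturbations thus form an interval whose ends are the inverse barrier $1/x$ and the square root $-2\sqrt x$, which is not a barrier at all. After rescaling and adding a linear term, $\varphi_p$ tends to $x\ln x$ as $p\to1$, and the exponent then tends to $1/2$. The function $x\ln x$ itself lies outside our class.

Section 2 sets up the problem. Section 3 derives the exact distribution of a point on the path, Section 4 counts its coordinates by size, and Section 5 estimates the tangent. The main theorems are in Section 6, followed by implementation issues in Section 7 and concluding remarks in Section 8.

## 2 Perturbation Paths of a Random Program

We study

**Program P:** Minimize $c^Tx$ subject to $Ax=b$, $x\ge0$.

Fix $\alpha\in(0,1/2]$ and let $\alpha n\le m\le(1-\alpha)n$. The $m\times n$ matrix $A$ has independent standard Gaussian entries. In the manner of [19], we set $b=A\hat x$ and $c=\hat s$. The coordinates of $\hat x$ and $\hat s$ are independent of each other and of $A$, with the $N(1,\tau^2)$ density $f$. The noise level $\tau\in(0,\tau_0]$ is fixed, where $\tau_0$ depends only on $\alpha$.

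Call $\varphi\in C^2(0,\infty)$ *admissible* if $\psi=-\varphi'$ is positive and, for a fixed $\rho\in(0,1]$,

$$\rho\le r(x):=x\varphi''(x)/\psi(x)\le1/\rho\qquad\text{for all }x>0.\tag{1}$$

For such a function and $\mu>0$, consider

**Program P$_\mu$:** Minimize $c^Tx+\mu\sum_j\varphi(x_j)$ subject to $Ax=b$, $x>0$.

Let $V=\ker A$, with orthogonal projector $\Pi$. The optimality conditions are

$$\xi:=x-\hat x\in V,\qquad \sigma:=s-\hat s\in V^\perp,\qquad s_j=\mu\psi(x_j).\tag{2}$$

By (1), $\psi$ decreases from $\infty$ to $0$. Hence (2) has a solution, necessarily unique, exactly when Program P and its dual are strictly feasible. The solutions $x(\mu)$ form the *path*.

Define $\delta=\delta(\mu)$ by $\mu\psi(\delta)=\delta$, so that $d\ln\mu/d\ln\delta=1+r(\delta)$. With $M_j=\max(x_j,s_j)$ and $\nu_j=\min(x_j,s_j)$, condition (1) gives

$$\nu_j\le\delta\le M_j,\qquad \delta(\delta/M_j)^{1/\rho}\le\nu_j\le\delta(\delta/M_j)^{\rho}.\tag{3}$$

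Our answer will be expressed through

$$I(\mu)=\int_0^1\Big[\min\{\delta,\mu\psi(u)\}^2+\min\{\delta,\psi^{-1}(u/\mu)\}^2\Big]du,\qquad S(\mu)=\sqrt{I(\mu)/\delta^3}.\tag{4}$$

For $\delta\le1$ and $t\ge1$,

$$2\delta^3\le I(\mu)\le2\delta^2,\qquad I(\mu)\le I(t\mu)\le t^{2/\rho}I(\mu).\tag{5}$$

We use the following conventions. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,\tau,\rho$ and the tolerance $K$ of Section 6. The dimension $n$ is large and $\ell=(\ln n)^2$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-\ell/C}$. Polynomially many such events hold simultaneously w.o.p. We always take $n^{-2}\le\delta\le\delta_0$, where the constant $\delta_0\le1/4$ is fixed in Section 4, and we put $\delta_1=\ell^5/n$. At fixed $\mu$, the assumptions are unchanged when $(x,\hat x,V,m)$ is exchanged with $(s,\hat s,V^\perp,n-m)$. This exchange is what we mean by *symmetry*.

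**Observation 1:** By Kashin's theorem for random subspaces [17], there is $C_0(\alpha)\ge1$ such that, except with exponentially small probability, $\|y\|\le C_0\|y\|_1/\sqrt n$ for all $y\in V\cup V^\perp$. Let $e$ be the all-ones vector. Let $\Omega$ be the event that Kashin's inequality holds, that $\|\hat x-e\|,\|\hat s-e\|\le2\tau\sqrt n$, and that all $|\hat x_j|,|\hat s_j|\le\ell$. It holds w.o.p. Choose $\tau_0$ with $8C_0\tau_0\le1$ and $128\tau_0^2\le\alpha$.

On $\Omega$, every nonzero $y\ge0$ in $V^\perp$ has $y^T\hat x\ge\frac34\|y\|_1>0$. By separation, Program P is strictly feasible, and by symmetry so is its dual. Kashin's inequality for $\xi$ gives $\|x\|\le C_0\|x\|_1/\sqrt n+4C_0\sqrt n$, whence $x^T\hat s\ge\frac34\|x\|_1-n$. Likewise $s^T\hat x\ge\frac34\|s\|_1-n$. Since $\xi^T\sigma=0$,

$$x^T\hat s+s^T\hat x=\hat x^T\hat s+x^Ts\le4n+\delta(\|x\|_1+\|s\|_1).$$

Using (3), we conclude that on $\Omega$, for all $\mu$ in our range,

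$$\sum_jM_j\le12n,\qquad \|\xi\|,\|\sigma\|\lesssim\sqrt n,\qquad |\xi_j|,|\sigma_j|\le M_j+\ell,\qquad n^{-C}\le x_j,s_j\le n^C.\tag{6}$$

**Observation 2:** The difference $z=x-s$ is a global coordinate on the curve $s=\mu\psi(x)$. Write $x_j=X_\mu(z_j)$ and $r_j=r(x_j)$, and define diagonal matrices $T,D,W$ by

$$T_j=X_\mu'(z_j)=\frac{x_j}{x_j+r_js_j},\qquad D_j=\frac{T_j}{1-T_j}=\frac{x_j}{r_js_j},\qquad W_j=T_j(1-T_j)\asymp\frac{\nu_j}{M_j}.$$

At fixed $z_j$, the derivative of $X_\mu$ in $\ln\mu$ is $T_js_j\asymp\nu_j$. Let a dot denote $d/d\ln\mu$ along the path. Since $\dot x\in V$ and $\dot s\in V^\perp$, we have $\dot x=\Pi\dot z$. Thus

$$(\Pi-T)\dot z=Ts,\qquad \frac{\dot x_j}{x_j}=\frac{\dot z_j+s_j}{x_j+r_js_j}.\tag{7}$$

If $(\Pi-T)\zeta=h$, then $T\zeta+h\in V$ is orthogonal to $(1-T)\zeta-h\in V^\perp$. Consequently

$$\|W^{1/2}\zeta\|^2=\|h\|^2+h^T(2T-1)\zeta,\qquad\text{and so}\qquad\|W^{1/2}\zeta\|\le2\|W^{-1/2}h\|.\tag{8}$$

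In particular, $\Pi-T$ is invertible, and $|\dot z_j|,|\dot x_j/x_j|\le n^C$ on $\Omega$.

## 3 The Distribution of a Point on the Path

Fix $\mu$. All distributions and expectations below are restricted to strictly feasible data. As in the Kac–Rice method [5], we change variables from the data to the solution.

For fixed $V$, the map $(z,\xi,\sigma)\mapsto(\hat x,\hat s)=(x-\xi,s-\sigma)$ is a bijection from $\mathbb R^n\times V\times V^\perp$ onto the strictly feasible data. Let the rows of $Q$ and $Q'$ be orthonormal bases of $V^\perp$ and $V$. The absolute Jacobian is

$$\left|\det\begin{pmatrix}QT\\Q'(1-T)\end{pmatrix}\right|=\sum_{|B|=m}\pi_B\prod_{j\in B}T_j\prod_{j\in N}(1-T_j),\qquad \pi_B=(\det Q_B)^2,\tag{9}$$

where $N$ is the complement of $B$. This follows from Laplace's expansion and Jacobi's identity for the complementary minors of an orthogonal matrix.

Given the data, draw an auxiliary basis $B$ with probability proportional to its term in (9), that is, to $\pi_B\prod_BD_j$. The joint law of all the variables is then

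$$\pi_B(V)\,dV\,d\xi\,d\sigma\;\prod_jf(x_j-\xi_j)f(s_j-\sigma_j)\prod_{j\in B}dx_j\prod_{j\in N}ds_j .$$

The measure $dV\,d\xi\,d\sigma$ is rotation invariant. Under it, given $\xi$ and $\sigma$, the subspace $V$ has the uniform law $\mathcal U$ on the $(n-m)$-dimensional subspaces that contain $\xi$ and are orthogonal to $\sigma$. This proves our first result.

**Theorem 1:** Given $(B,\xi,\sigma)$, the variables $V,z_1,\dots,z_n$ are independent. The density of $V$ with respect to $\mathcal U$ is proportional to $\pi_B$. The density of $x_j$ for $j\in B$, and that of $s_j$ for $j\in N$, is proportional to $f(x_j-\xi_j)f(s_j-\sigma_j)$.

We next derive a bound of the kind used for eigenvalues by Minami [15]. Differentiating (2) gives $\partial x/\partial\hat x=DA^T(ADA^T)^{-1}A$. The principal minors of this matrix are the inclusion probabilities of the determinantal law of $B$ [14]:

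$$\Pr(J\subseteq B\mid\text{data})=\det(\partial x_J/\partial\hat x_J).$$

For $|J|\le m$, the map $\hat x_J\mapsto x_J$ is almost surely injective when the other data are fixed. Indeed, $\Delta x_J=0$ implies $\Delta s_J=0$, so $\Delta x^T\Delta s=\Delta\hat x^T\Delta s=0$. Strict monotonicity of $\psi$ gives $\Delta x=0$. Then $A_J\Delta\hat x_J=0$, which forces $\Delta\hat x_J=0$. Changing variables from $\hat x_J$ to $x_J$, we obtain for $F\ge0$

$$\mathbb E\Big[1_{J\subseteq B}\prod_{j\in J}F(x_j)\Big]\le\Big(\|f\|_\infty\int_0^\infty F\Big)^{|J|}.$$

If $F\le1$, apply this to $e^F-1\le2F$ and sum over $J$. The result is $\mathbb E\exp\sum_BF(x_j)\le\exp(2n\|f\|_\infty\int F)$. Markov's inequality now yields the following.

**Theorem 2:** For $F\ge0$, we have $\mathbb E\sum_BF(x_j)\lesssim n\int F$. If also $F\le1$, then $\sum_BF(x_j)\lesssim n\int F+\ell$ w.o.p. The same holds for $\sum_NF(s_j)$.

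It remains to describe the weight $\pi_B$. Fix $(B,\xi,\sigma)$ with $\xi_N,\sigma_B\ne0$, where subvectors are padded with zeros. Let $Y=\{\xi,\sigma\}^\perp$, and let a bar denote orthogonal projection onto $Y$. Then $V^\perp=\operatorname{span}(\sigma)\oplus U$ with $U\subset Y$. Let $E$ be the space of vectors supported on $N$ and orthogonal to $\xi$. We have

$$\|\bar y\|\ge\|y\|\,\|\sigma_B\|/\|\sigma\|\qquad\text{for }y\in E.\tag{10}$$

So there is an orthogonal decomposition $Y=Y_1\oplus\bar E$ with $\dim Y_1=\dim U=m-1$. Under $\mathcal U$, the space $U$ is the column space of a standard Gaussian matrix $Z$, with a square block $Z_1$ in $Y_1$ and a block $Z_2$ in $\bar E$.

Now $\pi_B$ is the squared volume spanned by orthonormal bases of $V^\perp$ and $\operatorname{span}(\xi_N)\oplus E$. Expand this determinant along $\xi$ and $\sigma$. Up to a factor independent of $U$, what remains is the squared volume for $U$ and $\bar E$, which equals $(\det Z_1)^2/\det(Z^TZ)$. The denominator is independent of $U$. Hence the true conditional law of $U$ is obtained by weighting $Z$ with $(\det Z_1)^2$.

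We use two standard Wishart facts [16]. First, $\mathbb E(\det Z_1)^4/(\mathbb E(\det Z_1)^2)^2=m(m+1)/2\le n^2$. Second, after the weighting, $Z_1Z_1^T$ is Wishart with $m+1$ degrees of freedom, so its inverse has mean equal to the identity. Under the weighted law, therefore,

$$\mathbb E(y^TZ_2Z_1^{-1}y')^2=\|y\|^2\|y'\|^2.\tag{11}$$

For $h\in\mathbb R^n$, let $v^B(h)$ be the vector of $V^\perp$ that agrees with $h$ on $B$. Put $h'=h-(h^T\xi)\xi_N/\|\xi_N\|^2$, and split $\bar h'=h_1+h_2$ along $Y_1\oplus\bar E$. Then $v^B(h)-h'$ lies in $E$, and its projection onto $Y$ is $Z_2Z_1^{-1}h_1-h_2$. The first Wishart fact with Cauchy–Schwarz gives part (a) below, and (10) with (11) gives part (b).

**Theorem 3:** Condition on $(B,\xi,\sigma,z)$ with $\xi_N,\sigma_B\ne0$.

(a) An event concerning $V$ that has $\mathcal U$-probability $q$ has conditional probability at most $n\sqrt q$.

(b) For fixed $h$ and $j$,
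$$\mathbb E\,v_j^B(h)^2\lesssim\frac{\|\xi\|^2\|\sigma\|^2}{\|\xi_N\|^2\|\sigma_B\|^2}\,\|h\|^2.$$

## 4 Counting the Coordinates

By (6), there is a constant $C_1$ such that on $\Omega$ at most $\alpha n/8$ indices have $|\xi_j|+|\sigma_j|>C_1$. Call $j$ *good* if $|\xi_j|+|\sigma_j|\le C_1$ and either $j\in B$ and $|\sigma_j|\ge\frac14$, or $j\in N$ and $|\xi_j|\ge\frac14$. Call $(B,\xi,\sigma)$ *regular* if $\|\xi\|$ and $\|\sigma\|$ obey (6) and each of $B$ and $N$ contains at least $\alpha n/2$ good indices. For a regular triple, the fraction in Theorem 3(b) is bounded.

On $\Omega$, at most $16\tau^2n\le\alpha n/8$ indices have $\hat s_j<\frac12$. By Theorem 2, w.o.p. at most $C(n\delta+\ell)$ indices of $B$ have $x_j<\delta$. We choose $\delta_0$ so that this is at most $\alpha n/8$. Every other $j\in B$ has $s_j\le\frac14$, hence $|\sigma_j|\ge\frac14$. By symmetry, the triple is regular w.o.p.

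For $j\in B$, we have $\nu_j\le\min\{\delta,\mu\psi(x_j)\}$. Apply Theorem 2 to the square of this bound, divided by $\delta^2$ and restricted to $x_j\le1$. The indices with $x_j>1$ contribute at most $n(\mu\psi(1))^2\le nI$. Treating $N$ symmetrically gives $\|\nu\|^2\lesssim nI+\delta^2\ell$ w.o.p.

Now suppose $\delta\ge\delta_1$. Theorem 2 with $F(u)=\min\{1,\delta/u\}^{1+\rho/2}$ gives $\sum_j(\delta/M_j)^{1+\rho/2}\lesssim n\delta$ w.o.p.

For lower bounds, condition on a regular triple. The normalizing constant of each one-dimensional density in Theorem 1 is at most $\|f\|_\infty$. So, for good $j\in B$ and fixed $L\ge1$, the density of $x_j$ on $[\delta,2L]$ is at least a positive constant depending on $L$. The same holds for $s_j$ when $j\in N$ is good. We can therefore apply Chernoff's inequality to the number of good indices falling in $[L,2L]$ or in $[\delta,2\delta]$. We can also apply it to $\sum\nu_j^2/\delta^2$, whose terms lie in $[0,1]$ and whose mean is $\gtrsim nI/\delta^2\ge n\delta$.

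Finally, put $\Theta(\theta)=\sum_j\theta D_j/(1+\theta D_j)$. Then

$$\Theta(\theta)-m=\sum_{j\in N}\frac{\theta D_j}{1+\theta D_j}-\sum_{j\in B}\frac1{1+\theta D_j}.$$

W.o.p. there are $\gtrsim n\delta$ indices $j\in N$ with $s_j\in[\delta,2\delta]$, and these have $D_j\asymp1$. Hence the first sum is $\gtrsim n\delta$, uniformly in $\theta\ge1$. By (3), as a function of $x$,

$$D\ge\rho\min\{(x/\delta)^{1+\rho},(x/\delta)^{1+1/\rho}\}.$$

Thus $\delta^{-1}\int dx/(1+\theta D)\to0$ uniformly as $\theta\to\infty$. For a large constant $\theta$, Theorem 2 makes the second sum at most half of the first. Symmetry gives $\Theta(1/\theta)<m$. We collect these facts.

**Theorem 4:** W.o.p. the triple $(B,\xi,\sigma)$ is regular and $\|\nu\|^2\lesssim nI+\delta^2\ell$. If $\delta\ge\delta_1$, the following also hold w.o.p.

(a) $\|\nu\|^2\asymp nI$ and $\sum_j(\delta/M_j)^{1+\rho/2}\lesssim n\delta$.

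(b) For fixed $L\ge1$, at least $\varepsilon_Ln$ good indices of $B$ have $x_j\in[L,2L]$, and at least $\varepsilon_Ln$ good indices of $N$ have $s_j\in[L,2L]$. Here $\varepsilon_L>0$ is a constant depending also on $L$.

(c) For a constant $\theta\ge1$ and an integer $k\asymp n\delta$, we have $\Theta(\theta)\ge m+k$ and $\Theta(1/\theta)<m$, and at least $k$ indices have $D_j\ge1/\theta$.

## 5 The Tangent of the Path

We first invert the matrix in (7) for a subspace that is independent of $T$. The estimate is an isotropic local law in the sense of [13]. Because the weights $D_j$ span many orders of magnitude, we prove it directly by the usual device of removing columns. Two published inequalities are needed.

*Hanson–Wright* [18]: if $y$ has independent standard Gaussian or random sign entries and $R$ is fixed, then w.o.p. $|y^TRy-\operatorname{tr}R|\lesssim\sqrt\ell\,\|R\|_F+\ell\|R\|$.

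*Gordon* [11]: if a closed subset of the unit sphere has Gaussian width $w$, and $Z$ is a standard Gaussian matrix with $k'$ rows, then $\|Zv\|\ge\sqrt{k'-1}-w-t$ throughout that subset with probability at least $1-e^{-t^2/2}$.

**Theorem 5:** Fix $T$ satisfying Theorem 4(c), with $k\gtrsim\ell^5$. Let $\Pi_0$ project onto the kernel $V_0$ of a standard Gaussian $m\times n$ matrix $A_0$, and let $G=(\Pi_0-T)^{-1}$. For fixed vectors $y,y'$, w.o.p.

$$\Big|y^TGy'-\sum_jG_{jj}y_jy_j'\Big|\lesssim\eta\|y\|\|y'\|,\qquad G_{jj}=\frac{1-\kappa_j}{1-T_j+\kappa_jT_j},$$

where $\eta=\ell^2/\sqrt k=o(1)$ and all $\kappa_j\asymp1$.

*Proof:* Let $a_j$ be the columns of $A_0$. Put $H=\sum_jD_ja_ja_j^T$, and let $H_J$ omit the terms in $J$. All estimates below hold w.o.p.

Fix $J$ with $|J|\le2$. Form $H'$ from $H_J$ by omitting a further $k'=\lfloor k/2\rfloor$ terms with $D_j\ge1/\theta$. Put $\lambda=k/(800\theta)$ and $\kappa=\operatorname{tr}(H'+\lambda)^{-1}$. For a retained index $j$, Hanson–Wright gives

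$$\kappa_j':=a_j^T(H'-D_ja_ja_j^T+\lambda)^{-1}a_j\ge\kappa/2-o(1).$$

By the Sherman–Morrison formula, the sum of $D_j\kappa_j'/(1+D_j\kappa_j')$ over retained indices equals $m-\lambda\kappa<m$. If $\kappa>4\theta$, this sum would be at least $\Theta(\theta)-k'-2>m$. Hence $\kappa\le4\theta$.

The unit vectors with $v^TH'v\le\lambda$ lie in the ellipsoid $v^T(H'+\lambda)v\le2\lambda$. Their Gaussian width is therefore at most $\sqrt{2\lambda\kappa}\le\sqrt k/10$. By Gordon's inequality, the $k'$ omitted terms contribute at least $k/(4\theta)\ge\lambda$ on these vectors. So $H_J\succeq\lambda$, and also $H_J\succeq(H'+\lambda)/2$. It follows that

$$\|H_J^{-1}\|\lesssim1/k,\qquad\operatorname{tr}H_J^{-1}\le8\theta,\qquad\|H_J^{-1}\|_F\lesssim k^{-1/2}.\tag{12}$$

The matrices $H_J^{-1}$ and $H^{-1}$ differ by a matrix of rank at most two, so their traces differ by $O(1/k)$. By Hanson–Wright, both $\kappa_j:=a_j^TH_{\{j\}}^{-1}a_j$ and $\kappa_{ij}:=a_j^TH_{\{i,j\}}^{-1}a_j$ equal $\operatorname{tr}H^{-1}+o(1)$. Since $\sum_jD_j\kappa_j/(1+D_j\kappa_j)=m>\Theta(1/\theta)$, some $\kappa_j$ exceeds $1/\theta$. Hence all these numbers are $\asymp1$.

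Direct substitution shows that $G=(1+D)-(1+D)A_0^TH^{-1}A_0(1+D)$. Sherman–Morrison gives the stated diagonal entries and, for $i\ne j$,

$$G_{ij}=-\frac{(1+D_i)(1+D_j)}{(1+D_i\kappa_i)(1+D_j\kappa_{ij})}\;a_i^TH_{\{i,j\}}^{-1}a_j.$$

By (12) and Hanson–Wright, $|G_{ij}|\lesssim\ell/\sqrt k$.

Finally, multiply the columns by independent signs $\epsilon_j$. This preserves the law of $A_0$ and replaces $G_{ij}$ by $\epsilon_i\epsilon_jG_{ij}$. Hanson–Wright in the signs bounds $\sum_{i\ne j}\epsilon_i\epsilon_jG_{ij}y_iy_j'$ as claimed. □

On the path, the subspace and the weights are dependent. Theorems 1 and 3 reduce this dependence to the two directions $\xi$ and $\sigma$.

**Theorem 6:** Let $\delta\ge\delta_1$. Let $g$ be a function of $z$ with $g_j\asymp\nu_j$, and put $\zeta=(\Pi-T)^{-1}g$. Then w.o.p.

$$|\zeta_j|\lesssim\delta(\ell^2S+M_j)\qquad\text{for all }j.\tag{13}$$

If also $\delta\le\ell^{-3}$, then w.o.p.

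$$\|W^{1/2}\zeta\|^2\gtrsim n\delta^3S^2.\tag{14}$$

*Proof:* Condition on $(B,\xi,\sigma,z)$ satisfying (6) and Theorem 4. By Theorem 3(a), we may assume that $V$ has law $\mathcal U$. Rotation invariance lets us realize this law as

$$V=(V_0\cap\sigma^\perp)+\operatorname{span}(\xi),\qquad V^\perp=(V_0^\perp+\operatorname{span}(\sigma))\cap\xi^\perp.$$

Write $\zeta=u-v$ with $u\in V$ and $v\in V^\perp$, so that $(1-T)u+Tv=g$. Then $u=u_0+\beta_1\xi$ and $v=v_0+\beta_2\sigma$, where $u_0\in V_0$, $v_0\in V_0^\perp$ and $\sigma^Tu_0=\xi^Tv_0=0$. Define

$$h=g-\beta_1(1-T)\xi-\beta_2T\sigma.\tag{15}$$

We obtain

$$\zeta=Gh+\beta_1\xi-\beta_2\sigma,\qquad u_0=h+TGh,\qquad v_0=h-(1-T)Gh.$$

Put $\beta=|\beta_1|+|\beta_2|$. Although $h$ is random, it is a combination of three fixed vectors, and we apply Theorem 5 to each of them.

*The two coefficients.* Let $\omega_j=1/(1-T_j+\kappa_jT_j)\asymp1$. By Theorem 5, the conditions $\xi^Tv_0=\sigma^Tu_0=0$ imply

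$$\Big|\sum_j\kappa_j\omega_j\xi_jh_j\Big|+\Big|\sum_j\omega_j\sigma_jh_j\Big|\lesssim\eta\sqrt n\,(\|g\|+\sqrt n\,\beta).$$

Multiply the two sums by $\beta_1$ and $\beta_2$, add them, and substitute (15). The mixed term vanishes, because $\kappa_j\omega_jT_j+\omega_j(1-T_j)=1$ and $\xi^T\sigma=0$. Thus

$$\beta_1^2\sum_j(1-T_j)\xi_j^2+\beta_2^2\sum_jT_j\sigma_j^2\lesssim\sqrt n\,\beta\|g\|+\eta n\beta^2.$$

Both sums on the left are $\gtrsim n$ by Theorem 4(b) with $L=1$. Since $\eta=o(1)$,

$$\beta\lesssim\|g\|/\sqrt n\asymp\sqrt I\lesssim\delta.\tag{16}$$

*The upper bound.* Taking $y$ to be a coordinate vector in Theorem 5 gives

$$|\zeta_j|\lesssim g_j+\beta(|\xi_j|+|\sigma_j|)+\eta\|g\|.$$

Here $\eta\|g\|\asymp\ell^2\delta S$. So (13) follows from (6) and (16).

*The lower bound.* We first show that the corrections in (15) cannot cancel $g$. Let $L$ be a large constant. Among the indices of $B$ in Theorem 4(b), one has $|h_j|\le\|h\|/\sqrt{\varepsilon_Ln}$. This index also satisfies

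$$g_j\lesssim L^{-\rho}\mu\psi(1)\le L^{-\rho}\sqrt I,\qquad1-T_j\lesssim1/L,\qquad|\xi_j|\le C_1,\qquad|\sigma_j|\ge\tfrac14.$$

Its coordinate in (15) yields

$$|\beta_2|\lesssim\|h\|/\sqrt{\varepsilon_Ln}+L^{-\rho}\sqrt I+|\beta_1|/L,$$

with an implied constant independent of $L$. Add the symmetric inequality for $|\beta_1|$ and absorb the last terms. This gives

$$\sqrt{nI}\lesssim\|g\|\lesssim\|h\|+\sqrt n\,\beta\lesssim(1+\varepsilon_L^{-1/2})\|h\|+L^{-\rho}\sqrt{nI}.$$

Fixing $L$ sufficiently large, we get $\|h\|^2\gtrsim nI$.

Now apply identity (8) to $\Pi_0$, and then use Theorem 5 and (16):

$$\|W^{1/2}Gh\|^2=\sum_j\frac{T_j+\kappa_j(1-T_j)}{1-T_j+\kappa_jT_j}\,h_j^2+O(\eta nI)\gtrsim nI.$$

On the other hand, $\sum W_jM_j^2\lesssim\delta\sum M_j\lesssim n\delta$ by (6), and $\sum W_j\lesssim n\delta$ by Theorem 4(a). Therefore

$$\|W^{1/2}(\beta_1\xi-\beta_2\sigma)\|^2\lesssim I\sum_jW_j(M_j^2+\ell^2)\lesssim nI\,\delta\ell^2=o(nI).$$

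This proves (14). □

## 6 Complexity Properties

Fix $K>1$ and $\delta^*\in[n^{-2},\delta_0]$, and consider the part of the path with $\delta^*\le\delta\le\delta_0$. Let $\mathrm{Seg}_K$ be the least number of segments in a polygonal curve that contains, for each such $\mu$, a point $y$ with $x(\mu)/K\le y\le Kx(\mu)$. This way of measuring path following is adapted from [1, 2]. It gives a lower bound on the number of straight steps of any method whose trajectory tracks the path within the factor $K$. Over the same range, put

$$\Lambda=\int\max_j|\dot x_j/x_j|\;d\ln\mu,\qquad S^*=\max\{S(\mu):\ \max(\delta^*,1/n)\le\delta(\mu)\le\delta_0\}.$$

**Theorem 7:** In the model of Section 2, for every admissible $\varphi$, with probability $1-O(1/\ln n)$,

$$\frac{S^*}{(\ln n)^C}\le\mathrm{Seg}_K\le1+\frac{\Lambda}{\ln K}\le S^*(\ln n)^C.$$

*Proof:* The middle inequality follows by joining points of the path at length intervals of $\ln K$.

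*Upper bound for $\delta\ge\delta_1$.* By (7) and (13), at each fixed $\mu$, w.o.p.

$$|\dot z_j|\lesssim\delta(\ell^2S+M_j),\qquad|\dot x_j/x_j|\lesssim\ell^2S\qquad\text{for all }j.\tag{17}$$

By Fubini's theorem and Markov's inequality, w.o.p. the set of $\ln\mu$ where (17) fails has measure at most $e^{-\ell/C}$. On $\Omega$ the derivatives are at most $n^C$, so this set is negligible in every integral below. The range of $\ln\mu$ has length $O(\ln n)$. Hence this part of $\Lambda$ is $O(\ell^3S^*)$.

*Upper bound for $\delta<\delta_1$.* Let $\mu_1$ correspond to $\delta_1$. In the equation $(1-T)\dot x+T\dot s=Ts$, split the right-hand side according to the sign of $z_j$. Let $(u,v)\in V\times V^\perp$ solve the part with $z_j\ge0$. Then $u=D(h-v)$, where $h_j=s_j1_{z_j\ge0}$ and $\|h\|\le\|\nu\|$. So $v$ minimizes $\sum D_j(v_j-h_j)^2$ over $V^\perp$.

A weighted least squares solution is the average of the basic solutions $v^B(h)$, with weights proportional to $\pi_B\prod_BD_j$ [6]. In our notation, $v=\mathbb E[v^B(h)\mid\text{data}]$. Therefore

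$$\max_j\frac{|u_j|}{x_j}=\max_j\frac{|h_j-v_j|}{r_js_j}\lesssim1+\mathbb E[R\mid\text{data}],\qquad R=\sum_{j\in N}\frac{|v_j^B(h)|}{s_j}.$$

By (5), (6) and Theorem 4, w.o.p. the triple is regular, $\|\nu\|^2\lesssim nI(\mu_1)$, and all $s_j\in[n^{-C},n^C]$. This event depends only on $(B,\xi,\sigma,z)$. Apply Theorem 3(b), and then Theorem 2 with $F(s)=1/s$ on that interval. The contribution of the event to $\mathbb ER$ is

$$\lesssim\sqrt{nI(\mu_1)}\;n\ln n=\ell^8S(\mu_1).$$

To handle the complementary event, note that the coefficient of $h_i$ in $v_j^B(h)$ has square $\pi_{B-i+j}/\pi_B$ for $i\in B$ and $j\in N$, by Cramer's rule. Given the data, its expectation over such $B$ is at most $D_i/D_j$. Thus $\mathbb E[R^2\mid\text{data}]\le n^C$ on $\Omega$. By Cauchy–Schwarz, the complementary event contributes $o(1)$ to $\mathbb E[1_\Omega R]$.

For the part with $z_j<0$, symmetry gives the same bound on $|v_j|/s_j$. The relation $r_ju_j/x_j+v_j/s_j\in\{0,1\}$ transfers it to $|u_j|/x_j$. Hence $\mathbb E[1_\Omega\max_j|\dot x_j/x_j|]\lesssim\ell^8S^*$. Integration and Markov's inequality complete the upper bound.

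*Lower bound.* We may assume that $S^*$ exceeds a large fixed power of $\ell$, since otherwise the claim is trivial. Take a parameter attaining $S^*$, and increase it if necessary until $\delta\ge\delta_1$. Call the result $\bar\mu$. By (5), $\bar S=S(\bar\mu)\ge\ell^{-8}S^*$. Also by (5), throughout $[\bar\mu,2\bar\mu]$ we have $S\asymp\bar S$ and $\delta\le\ell^{-3}$.

On this interval, place a grid with spacing $\ell^{10/\rho}/\bar S$ in $\ln\mu$. We claim that w.o.p. no two of the corresponding path points are within a factor $3K^2$ in every coordinate.

Suppose that $x(\mu)$ and $x(\mu')$ are that close, where $t=\ln(\mu'/\mu)>0$. Evaluate all unprimed quantities at $\mu$, and put

$$\Delta z=z(\mu')-z,\qquad g=\big(X_{\mu'}(z)-X_\mu(z)\big)/t.$$

At fixed $z$, both $x_j$ and $s_j$ change by bounded factors as the parameter moves from $\mu$ to $\mu'$. So $g_j\asymp\nu_j$, and w.o.p. (14) holds for every pair of grid points.

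The mean value theorem gives $\Pi\Delta z=tg+\tilde T\Delta z$ with $\tilde T$ diagonal. By the assumed closeness, $\tilde T_j\asymp T_j$ and $1-\tilde T_j\asymp1-T_j$. Hence $|\tilde T_j-T_j|\lesssim W_j$. Since

$$t(\Pi-T)^{-1}g=\Delta z-(\Pi-T)^{-1}(\tilde T-T)\Delta z,$$

inequalities (8) and (14) give

$$\|W^{1/2}\Delta z\|^2\gtrsim n\delta^3(t\bar S)^2.\tag{18}$$

We now bound the same quantity from above. Closeness gives $|\Delta z_j|\lesssim M_j$. Since $M_j\le|z_j|+\delta$ along the path, (17) and Gronwall's inequality give $|\Delta z_j|\lesssim t\delta(\ell^2\bar S+M_j)$. With $q=\ell^2t\bar S\ge1$, these combine to

$$|\Delta z_j|^2\lesssim\min\{M_j,q\delta\}^2+\delta^2M_j^2\le\delta^2q^{2-\rho/2}(M_j/\delta)^{\rho/2}+\delta^2M_j^2.$$

Use $W_j\lesssim(\delta/M_j)^{1+\rho}$, Theorem 4(a), and $\sum W_jM_j^2\lesssim n\delta$. The result is

$$\|W^{1/2}\Delta z\|^2\lesssim n\delta^3q^{2-\rho/2}.$$

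Comparison with (18) yields $t\bar S\lesssim\ell^{8/\rho}$. This contradicts the grid spacing and proves the claim.

Finally, consider one segment of an approximating curve. Shorten it to run between the first and the last of the approximations to grid points that it carries. Its endpoints then have coordinates in $[n^{-C},n^C]$. Cut it at the fractions $2^{-i}$ and $1-2^{-i}$, for $i\le C\ln n$. On each piece every coordinate varies by a factor of at most $3$, so each piece serves at most one grid point. Hence $\mathrm{Seg}_K\gtrsim\bar S/(\ell^{10/\rho}\ln n)$. □

There is no need to follow the path beyond $\delta=n^{-2}$.

**Theorem 8:** Under the same assumptions, at $\delta=n^{-2}$ the set $\{j:x_j>s_j\}$ is an optimal basis of Program P with probability $1-O(n^{-1/2})$.

*Proof:* By Theorem 2, except with probability $O(1/n)$, we have $x_j>\delta$ on $B$ and $s_j>\delta$ on $N$. Then the stated set is $B$, and $\|s_B\|\le n^{-3/2}$. The basic dual slack is $s-v^B(s_B)$. For a regular triple, Theorem 3(b) and Chebyshev's inequality bound the conditional probability that its $j$th coordinate is negative by $C\min\{1,n^{-3}/s_j^2\}$. By Theorem 2, the expected sum of these bounds over $N$ is $O(n^{-1/2})$. Primal feasibility follows by symmetry. □

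For $\varphi_p$, we have $\psi(x)=x^{-r}$ with $r=1-p$, and (4) becomes

$$S^2=2+\int_1^{1/\delta}\big(u^{-2r}+u^{-2/r}\big)\,du.$$

This is bounded for $\frac12<r<2$ and logarithmic in $1/\delta$ at the two endpoints. Otherwise it has order $\delta^{-(1-2\min\{r,1/r\})}$. Theorems 7 and 8 now give the phase transition.

**Theorem 9:** In the model of Section 2, fix $p<1$ and $K>1$, and take $\varphi=\varphi_p$ and $\delta^*=n^{-2}$. With probability tending to one, the last point of the path identifies an optimal basis, and

$$n^{\gamma(p)}(\ln n)^{-C}\le\mathrm{Seg}_K\le n^{\gamma(p)}(\ln n)^C,\qquad\gamma(p)=\max\Big\{0,\ p-\frac12,\ \frac12-\frac1{1-p}\Big\}.$$

**Observation 3:** About $n\delta$ variables have $x_j\asymp s_j\asymp\delta$. The proof shows that the small quantities $\nu_j$ of all the variables act on these like independent errors, producing a relative speed of order $\|\nu\|/(\delta\sqrt{n\delta})\asymp S$. Each threshold occurs where one branch of the curve $s=x^{-r}$ ceases to be square integrable.

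**Observation 4:** By (5), $S^*\le\sqrt{2\min\{n,1/\delta^*\}}$. Hence, with high probability, any given admissible perturbation needs at most $\sqrt n(\ln n)^C$ segments. If the final $\mu$ is held fixed as $n$ grows, as in the experiments of [10], it needs only polylogarithmically many. Within our class, slow growth at a fixed $\mu$ therefore does not distinguish fast perturbations from slow ones.

## 7 Implementation Issues

1. On $\Omega$, the path stays in $(0,12n]^n$. We may therefore continue $\varphi$ quadratically beyond $13n$ without changing the path. Its conjugate is then finite everywhere, so Program P$_\mu$ has an unconstrained concave dual, as in [10].

2. The upper bound can be realized with the usual linear algebra. Work on $\Omega$, and suppose that a feasible $\tilde x$ is within a factor $1.1$ of a path point. In coordinate $j$, keep $\varphi$ on $[\tilde x_j/3,3\tilde x_j]$ and continue it by its quadratic Taylor polynomials outside. For any $\mu'$, the modified minimizer equals $x(\mu')$ whenever either of them lies inside this box.

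   By (1), the modified Hessian is everywhere within a constant factor of $\mu'\operatorname{diag}\varphi''(\tilde x_j)$. Projected gradient steps in that metric thus converge linearly, at a rate independent of $n$. They use one factorization of a matrix $A\tilde DA^T$, with $\tilde D$ diagonal, for all $\mu'$. By (6), $O(\ln n)$ steps reduce each error to $\tilde x_j/100$.

   The path has speed at most $n^C$. So $O(\ln n)$ bisections in $\ln\mu'$ either reach the final parameter or find a later path point whose largest coordinate ratio with $\tilde x$, in either direction, lies between $1.5$ and $2$. Each stage except the last consumes a constant amount of length. Given a starting point within a factor $1.1$ of the path at $\delta_0$, the total work is $O(1+\Lambda)$ factorizations, each used for $O(\ln^2n)$ solves.

## 8 Concluding Remarks

For Gaussian programs with proportional dimensions and small noise in the planted data, the integral (4) determines the cost of following the path of every admissible perturbation, up to logarithmic factors. Among the powers $\varphi_p$ with $p<1$, the cost is polylogarithmic precisely from the inverse barrier to the square root.

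We have not optimized the logarithmic factors. The lower bound concerns methods that track the path, and it does not apply to a method that minimizes directly at one small $\mu$, such as the curved search algorithm of [10]. The proof also relies on rotation invariance, and we do not know whether the same thresholds hold for sparse or non-Gaussian matrices.
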